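# An Active Set Smoothing Newton Method for Nonconvex Minimax Problems with $O(\varepsilon^{-5/3})$ Complexity under Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yang proved that the accumulation points of their active set smoothing method are stationary for the maximum of $q$ smooth functions. We modify their smoothing function and search direction to obtain this conclusion together with a global rate. The new method needs no problem constants, and each iteration uses at most one Cholesky factorization. For twice continuously differentiable components and bounded level sets, it finds a point with KKT residual at most $\varepsilon$ in $o(\varepsilon^{-2})$ iterations. If the Hessians are also Lipschitz continuous, the bound is $O((1+\ln q)^{1/3}\varepsilon^{-5/3}+q(1+\ln q)\varepsilon^{-1})$, with no explicit dependence on the dimension. The best earlier bound known to us with polynomial work per iteration is $O(\varepsilon^{-7/4})$, for fixed $q$. For fixed $q$ and Hölder continuous Hessians with exponent at most $1/2$, our order in $\varepsilon$ is optimal among deterministic methods in unrestricted dimension. Convexity, strict complementarity and independence of the active gradients are not needed for these bounds.

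## 1. Introduction

This paper concerns the finite minimax problem

$$\min_{x\in R^n}\Big\{F(x)=\max_{j\in Q}f_j(x)\Big\},\qquad Q=\{1,\dots,q\},\tag{1}$$

with smooth, possibly nonconvex, components $f_j$. Accuracy is measured by the residuals of the KKT conditions.

**Definition 1.** A point $x$ is *$(\varepsilon,\delta)$-stationary* with multiplier $\lambda$ if $\lambda\ge0$, $\sum_j\lambda_j=1$, and

$$\Big\|\sum_{j\in Q}\lambda_j\nabla f_j(x)\Big\|\le\varepsilon,\qquad \sum_{j\in Q}\lambda_j\big(F(x)-f_j(x)\big)\le\delta.\tag{2}$$

For $\varepsilon=\delta=0$, this is the stationarity condition $0\in\partial F(x)$.

Smoothing methods replace $F$ by a differentiable approximation, most often the aggregate function [2, 3]. Active set versions differentiate only the components close to the maximum [4, 5]. In [1], Zhou and Yang introduced the function

$$c\alpha+\frac t2\sum_{j\in Q}\Big(1+\frac{f_j(x)-c\alpha}{t}\Big)_+^2,\tag{3}$$

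and minimized it by Newton and steepest descent steps while reducing $t$. Their main result [1, Theorem 3] assumes $C^2$ components with strongly semismooth gradients, and bounded level sets. It states that every accumulation point of the approximate solutions of the smoothed problems is stationary, and it gives no rate. Convergence of the whole sequence has since been proved for related smoothing methods under Kurdyka–Łojasiewicz assumptions [6, 7].

Three kinds of worst-case bounds are available without such assumptions. We quote them for fixed $q$.

- In [8, 9], the components are linearized, and $O(\varepsilon^{-2})$ convex subproblems are solved.
- In [10, 11], $O(\varepsilon^{-3/2})$ evaluations are shown to suffice for related stationarity measures when the Hessians are Lipschitz continuous. Each step approximately minimizes a regularized maximum of nonconvex quadratics. This is again a nonconvex minimax problem, and its cost is not part of the bound.
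- In [12], Hinder and Ye analyzed a log barrier method for nonconvex constraints with Lipschitz gradients and Hessians. Applied to $\min\{\alpha\mid f_j(x)\le\alpha,\ j\in Q\}$, it finds an $(\varepsilon,\varepsilon)$-stationary point after $O(\varepsilon^{-7/4})$ trust-region subproblems.

The last result is the closest to ours, and it is the best bound we know for (1) with polynomial work per iteration.

We construct an active set smoothing method that keeps the conclusion of [1, Theorem 3] without the semismoothness assumption and has an explicit complexity bound (Theorems 2 and 3). For Lipschitz Hessians, it lowers the exponent $7/4$ to $5/3$. A variant with known constants attains this bound while evaluating the components at only $O(\varepsilon^{-3/2})$ points, which is optimal for deterministic methods (Section 4). These results concern the modified method, not the original algorithm of [1].

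Several ingredients come from earlier work. The cutoff by the plus function follows [1], and penalties glued from two branches appear in [13]. Ellipsoidal steps for nonconvex problems with linear constraints are used in [14, 15]. The choice between a regularized Newton direction and a negative curvature direction follows [16], and multipliers are read from the Newton equation as in [12].

The improvement comes from the size of the ellipsoid. We choose it so that, in a step of length $r$, the curvature of the components causes a model error of order $r^4/t$, where $t$ is the smoothing parameter. A decrease of order $\varepsilon r$ is then possible with $r$ of order $(\varepsilon t)^{1/3}$.

We use the following assumptions.

**Assumption 1.** Each $f_j$ is twice continuously differentiable.

**Assumption 2.** Every level set of $F$ is bounded.

Fix a starting point $x^0$, and let

$$\Omega=\{x\mid F(x)\le F(x^0)+1\},\qquad D=F(x^0)+1-\inf F.$$

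Let $G>0$ and $L>0$ bound $\|\nabla f_j\|$ and $\|\nabla^2f_j\|$, for all $j$, at all points within distance 1 of $\Omega$. For $0<r\le1$, let

$$\omega(r)=\sup\big\{\|\nabla^2f_j(x')-\nabla^2f_j(x)\|\ \big|\ j\in Q,\ x\in\Omega,\ \|x'-x\|\le r\big\}.$$

Under Assumptions 1 and 2, the numbers $D,G,L$ are finite and $\omega(r)\to0$ as $r\to0$. The next result is needed only for the lower bound.

**Theorem 1** (see [17, Sections 3 and 4]). *There are absolute constants $\ell_1,\ell_2$ with the following property. Take an integer $T\ge1$ and a deterministic method that chooses each point from the values and derivatives observed at its earlier points. Then there are a dimension $n$ and a $C^\infty$ function $\varphi:R^n\to R$ such that*

- *$\varphi(0)-\inf\varphi\le12T$, $\|\nabla\varphi\|\le23\sqrt T$ and $\|\nabla^2\varphi\|\le\ell_1$;*
- *$\nabla^2\varphi$ is $\ell_2$-Lipschitz continuous;*
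- *$\|\nabla\varphi\|>1$ at the first $T$ points of the method.*

## 2. A Modified Active Set Smoothing Function

Given $\varepsilon,\delta\in(0,1]$, set

$$t=\frac{\delta}{16(1+\ln q)},\qquad r_0=\min\Big\{\sqrt\varepsilon,\ \frac{3t}{8q\varepsilon}\Big\}.\tag{4}$$

For a radius $r\in(0,r_0]$, set

$$\sigma=\frac{\varepsilon r}{24},\qquad \mu=64\sigma,\qquad \theta=\frac{\sigma}{q\sqrt r}.\tag{5}$$

The number $\sigma$ is the decrease required of each step. These choices give $q\mu\le t$ and $q\theta\le1/24$. Define

$$\kappa(u)=\begin{cases}\dfrac{\mu}{t-u},&u\le0,\\[2mm] \dfrac\mu t\,e^{u/t},&u>0,\end{cases}\qquad\qquad \psi(u)=\int_{-\infty}^u(\kappa(s)-\theta)_+\,ds.\tag{6}$$

The function $\psi$ is nonnegative, nondecreasing, convex and continuously differentiable. It vanishes for $u\le-\mu/\theta$ and is piecewise elementary. Our smoothing function is

$$\Phi(x,\alpha)=u_*+\alpha+\sum_{j\in Q}\psi\big(f_j(x)-\alpha\big),\qquad u_*=t\ln\frac{(1+\theta)t}{\mu}.\tag{7}$$

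At a given $(x,\alpha)$, write

$$\kappa_j=\kappa(f_j(x)-\alpha),\quad \kappa_j'=\kappa'(f_j(x)-\alpha),\quad z_j=(\kappa_j-\theta)_+,\quad a_j=\begin{pmatrix}\nabla f_j(x)\\-1\end{pmatrix}.$$

The active set is $A=\{j\in Q\mid\kappa_j>\theta\}$. As with (3), the gradient involves only active components:

$$\nabla\Phi(x,\alpha)=\begin{pmatrix}0\\1\end{pmatrix}+\sum_{j\in A}z_ja_j.\tag{8}$$

**Lemma 1.** *The function $\kappa$ has the following properties.*

*(i) $\kappa'=\min\{\kappa/t,\ \kappa^2/\mu\}$.*

*(ii) If $\kappa'(u)v^2\le\mu/25$, then $e^{-1/4}\le\kappa(u+v)/\kappa(u)\le e^{1/4}$ and*

$$\psi(u+v)\le\psi(u)+\psi'(u)v+\kappa'(u)v^2.$$

*Proof.* Let $\ell(u)=t+(-u)_+$. By (6), $\kappa'=\kappa/\ell$ and $\ell=\max\{t,\mu/\kappa\}$, which proves (i).

Since $\kappa'\ell^2=\kappa\ell\ge\mu$, the hypothesis of (ii) gives $|v|\le\ell(u)/5$. The function $\ell$ is 1-Lipschitz, so $\ell\ge4\ell(u)/5$ between $u$ and $u+v$. Because $(\ln\kappa)'=1/\ell$, the value of $\ln\kappa$ differs from $\ln\kappa(u)$ by at most $1/4$ on this segment. Hence $\kappa'\le\frac54e^{1/4}\kappa'(u)\le2\kappa'(u)$ there. Thus $\psi'=(\kappa-\theta)_+$ is $2\kappa'(u)$-Lipschitz on the segment, and the last inequality follows. □

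**Lemma 2.** *Let $u_0=t\ln(t/(q\mu))$. For all $x$ and $\alpha$,*

$$F(x)\le\Phi(x,\alpha),\qquad \Phi\big(x,F(x)-u_0\big)\le F(x)+\sqrt\delta-3\sigma.\tag{9}$$

*Proof.* Since $q\mu\le t$, we have $\kappa(u_0)=1/q$ and $\kappa(u_*)=1+\theta$. In particular $\psi'(u_*)=1$, so $\psi(u)-u\ge\psi(u_*)-u_*\ge-u_*$ for all $u$. Taking $u=F(x)-\alpha$ and using $\psi\ge0$ gives the first inequality.

For the second, substitute $k=\kappa(s)$ in (6). By Lemma 1(i),

$$q\psi(u_0)\le q\int_\theta^{1/q}\Big(t+\frac\mu k\Big)dk\le t+q\mu\ln\frac1{q\theta}.$$

Put $\xi=q\mu/t\in(0,1]$. Then $q\theta\ge\sigma=\xi t/(64q)$, so the last term is at most $t\ln(64q/t)+t/e$. Moreover, $u_*-u_0\le t\ln(2q)$ and $3\sigma\le3t/64$. Therefore,

$$\begin{aligned}\Phi(x,F(x)-u_0)-F(x)+3\sigma&\le u_*-u_0+q\psi(u_0)+3\sigma\\&\le7t(1+\ln q)+t\ln\frac1t\le\frac{7\delta}{16}+\sqrt t\le\sqrt\delta.\qquad\square\end{aligned}$$

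**Lemma 3.** *For any $(x,\alpha)$, let $Z=\sum_{j\in Q}\kappa_j$. Then*

$$F(x)-f_j(x)\le\frac\mu{\kappa_j}+t\ln\frac Z{\kappa_j}\quad(j\in Q),\qquad\sum_{j\in Q}\kappa_j\big(F(x)-f_j(x)\big)\le q\mu+tZ\ln q.\tag{10}$$

*Proof.* By Lemma 1(i), the derivative of the inverse of $\kappa$ at $k$ is at most $\mu/k^2+t/k$. Integrating from $\kappa_j$ to $\max_l\kappa_l\le Z$ gives the first inequality. Multiply it by $\kappa_j$ and sum over $j$. The second inequality follows because the entropy of $(\kappa_j/Z)_{j\in Q}$ is at most $\ln q$. □

We next define two matrices of order $n+1$:

$$H=\begin{pmatrix}\sum_{j\in A}z_j\nabla^2f_j(x)&0\\0&0\end{pmatrix},\qquad M=\begin{pmatrix}(\sigma/r^2)I&0\\0&\sigma/r\end{pmatrix}+\sum_{j\in A}\kappa_j'a_ja_j^T.\tag{11}$$

The matrix $M$ is positive definite. If $d=(p,\beta)\in R^n\times R$ satisfies $d^TMd\le\sigma$, then

$$\|p\|\le r,\qquad|\beta|\le\sqrt r,\qquad\sum_{j\in A}\kappa_j'(a_j^Td)^2\le\sigma.\tag{12}$$

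If $\sum_jz_j\le2$, then $Z\le2+q\theta$, and Lemma 1(i) gives

$$Z\le3,\qquad\sum_{j\in Q}\kappa_j'\le\frac3t.\tag{13}$$

A radius $r\in(0,r_0]$ is called *admissible* if

$$G^2r\le1,\qquad24\,r\,\omega(r)\le\varepsilon,\qquad288L^2r^3\le\varepsilon t.\tag{14}$$

The last two conditions say that $\omega(r)r^2\le\sigma$ and $L^2r^4/t\le\sigma/12$. Admissible radii exist because $\omega\le2L$, and every radius below an admissible one is admissible.

**Lemma 4.** *Suppose that $r$ is admissible, $x\in\Omega$, $\sum_jz_j\le2$, and $d=(p,\beta)$ satisfies $d^TMd\le\sigma$. Let $\kappa_j^+$ be the value of $\kappa_j$ at $(x,\alpha)+d$. Then $e^{-1/4}\le\kappa_j^+/\kappa_j\le e^{1/4}$ for all $j\in Q$, and*

$$\Phi\big((x,\alpha)+d\big)\le\Phi(x,\alpha)+\nabla\Phi(x,\alpha)^Td+\tfrac12d^THd+3\sigma.\tag{15}$$

*Proof.* Let $v_j=f_j(x+p)-f_j(x)-\beta$ and $e_j=v_j-a_j^Td$. Taylor's formula and (12) give

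$$|e_j|\le\tfrac12Lr^2,\qquad\big|e_j-\tfrac12p^T\nabla^2f_j(x)p\big|\le\tfrac12\omega(r)r^2.\tag{16}$$

By (13) and (14), $\sum_{j\in A}\kappa_j'e_j^2\le3L^2r^4/(4t)\le\sigma/16$. Together with (12) and the triangle inequality, this yields

$$\sum_{j\in A}\kappa_j'v_j^2\le\Big(\sqrt\sigma+\frac{\sqrt\sigma}4\Big)^2=\frac{25}{16}\sigma.$$

For $j\notin A$, we have $\kappa_j'\le\theta^2/\mu$ and $|v_j|\le Gr+\sqrt r\le2\sqrt r$. Hence

$$\sum_{j\notin A}\kappa_j'v_j^2\le\frac{4q\theta^2r}{\mu}=\frac{\sigma}{16q}.$$

Thus $\sum_{j\in Q}\kappa_j'v_j^2\le2\sigma<\mu/25$, and Lemma 1(ii) applies to every component. It gives the bounds on $\kappa_j^+$, and also

$$\Phi\big((x,\alpha)+d\big)-\Phi(x,\alpha)\le\beta+\sum_{j\in A}z_jv_j+2\sigma=\nabla\Phi^Td+\sum_{j\in A}z_je_j+2\sigma.$$

Finally, (16) and $\sum_jz_j\le2$ give $\sum_{j\in A}z_je_j\le\frac12d^THd+\omega(r)r^2\le\frac12d^THd+\sigma$. □

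## 3. The Smoothing Newton Method and Its Convergence

We first state the method for fixed tolerances. The radius is found by halving, so $G$, $L$ and $\omega$ need not be known.

**Algorithm 1.**

*Data.* A point $\bar x\in R^n$ and tolerances $\varepsilon,\delta\in(0,1]$.

*Step 0.* Compute $t$ and $r_0$ by (4), and set $r=r_0$.

*Step 1 (start a pass).* Compute $\sigma,\mu,\theta$ by (5). Set $x=\bar x$ and $\alpha=F(\bar x)-u_0$.

*Step 2 (adjust $\alpha$).* While $\sum_jz_j>2$, replace $\alpha$ by $\alpha+t/2$.

*Step 3 (compute the direction).* Attempt the Cholesky factorization of $B=H+8M$.

- (a) If $B$ is not positive definite, take $d\ne0$ with $d^TBd\le0$. Scale it so that $d^TMd=\sigma$ and $\nabla\Phi^Td\le0$, and go to Step 4.
- (b) Otherwise, solve $Bd=-\nabla\Phi$. If $d^TMd>\sigma$, multiply $d$ by $\sqrt{\sigma/(d^TMd)}$ and go to Step 4. If $d^TMd\le\sigma$, go to Step 5.

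*Step 4 (test the decrease).* If $\Phi((x,\alpha)+d)\le\Phi(x,\alpha)-\sigma$, replace $(x,\alpha)$ by $(x,\alpha)+d$ and go to Step 2. Otherwise, go to Step 6.

*Step 5 (test stationarity).* Write $d=(p,\beta)$. Set $y_j=0$ for $j\notin A$, and

$$y_j=z_j+8\kappa_j'a_j^Td\quad(j\in A),\qquad\lambda_j=\frac{(y_j)_+}{\sum_l(y_l)_+}\quad(j\in Q).\tag{17}$$

If $(x+p,\lambda)$ satisfies (2) and $F(x+p)\le F(\bar x)+\sqrt\delta$, return $(x+p,\lambda)$. Otherwise, go to Step 6.

*Step 6.* Replace $r$ by $r/2$ and go to Step 1.

**Remark 1.** An *iteration* is one increment in Step 2 or one execution of Step 3 with the test that follows it. The factorization itself supplies the direction in Step 3(a). Indeed, suppose that the first nonpositive pivot is $B_{kk}-b^TB_1^{-1}b$, where $B_1$ is the leading block of order $k-1$ and $b$ is the column above $B_{kk}$. Then $d=(-B_1^{-1}b,1,0,\dots,0)$ makes $d^TBd$ equal to that pivot.

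An iteration therefore needs all component values at no more than one new point, derivatives of the active components only, and $O(n^3+|A|n^2+q)$ real operations. Here elementary functions count as single operations.

**Lemma 5.** *The steps of Algorithm 1 satisfy the following.*

*(i) Each increment in Step 2 decreases $\Phi$ by at least $\sigma$.*

*(ii) Each direction produced by Step 3 satisfies $\nabla\Phi^Td+\frac12d^THd\le-4d^TMd$.*

*(iii) If $r$ is admissible and $x\in\Omega$, the test in Step 4 succeeds.*

*Proof.* (i) Since $(\ln\kappa)'\le1/t$, each $\kappa_j$ stays above $e^{-1/2}$ times its initial value during the increment. So $\sum_jz_j\ge2e^{-1/2}-q\theta>7/6$ throughout. By (8), $\Phi$ decreases by at least $t/12\ge\sigma$.

(ii) In case (a), $d^THd\le-8d^TMd$ and $\nabla\Phi^Td\le0$. In case (b), $d=\tau d_N$ with $Bd_N=-\nabla\Phi$ and $0<\tau\le1$. Hence

$$\nabla\Phi^Td+\tfrac12d^THd=-\big(\tau-\tfrac12\tau^2\big)d_N^TBd_N-4d^TMd\le-4d^TMd.$$

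(iii) In Step 4 we have $d^TMd=\sigma$. Combine (ii) with (15). □

**Lemma 6.** *Whenever Step 5 is reached,*

$$-\theta\le y_j\le2\kappa_j,\qquad\sum_j|y_j-z_j|\le8\sqrt{3\sigma/t},\qquad\Big|\sum_jy_j-1\Big|\le\frac{\varepsilon\sqrt r}3.\tag{18}$$

*In particular, $\lambda$ is well defined. If $r$ is admissible and $x\in\Omega$, the test in Step 5 succeeds.*

*Proof.* By (8), (11) and (17), the equation $Bd=-\nabla\Phi$ reads

$$\sum_{j\in A}y_j\nabla f_j(x)+\sum_{j\in A}z_j\nabla^2f_j(x)p=-\frac{8\sigma}{r^2}p,\qquad\sum_{j\in A}y_j=1+\frac{8\sigma}r\beta.\tag{19}$$

The second equation and (12) give the last estimate of (18). For $j\in A$, Lemma 1(i) and (12) give

$$|y_j-z_j|\le8\sqrt{\kappa_j'\sigma}\le8\kappa_j\sqrt{\sigma/\mu}=\kappa_j.$$

Since $z_j=\kappa_j-\theta$, the first estimate follows. The second follows from the Cauchy–Schwarz inequality, (12) and (13). We also obtain $\sum_j(y_j)_+\ge2/3$.

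Now let $r$ be admissible and $x\in\Omega$, and put $x^+=x+p$. By (19),

$$\begin{aligned}\sum_jy_j\nabla f_j(x^+)=-\frac{8\sigma}{r^2}p&+\sum_jz_j\big(\nabla f_j(x^+)-\nabla f_j(x)-\nabla^2f_j(x)p\big)\\&+\sum_j(y_j-z_j)\big(\nabla f_j(x^+)-\nabla f_j(x)\big).\end{aligned}$$

By (14) and (18), the norm of this vector is at most

$$\frac{8\sigma}r+2\omega(r)r+8Lr\sqrt{3\sigma/t}\le\frac{8\sigma}r+\frac{2\sigma}r+\frac{4\sigma}r.$$

Replacing each $y_j$ by $(y_j)_+$ changes the vector by at most $q\theta G\le\sigma/r$. Therefore,

$$\Big\|\sum_j\lambda_j\nabla f_j(x^+)\Big\|\le\frac32\cdot\frac{15\sigma}r=\frac{15}{16}\varepsilon.$$

Next, (18), (13) and Lemma 4 give $\lambda_j\le3\kappa_j\le4\kappa_j^+$ and $\sum_j\kappa_j^+\le4$. Applying Lemma 3 at $(x,\alpha)+d$, we get

$$\sum_j\lambda_j\big(F(x^+)-f_j(x^+)\big)\le4(q\mu+4t\ln q)\le16t(1+\ln q)=\delta.$$

Thus (2) holds. Finally, $\Phi$ has not increased during the pass, so (9), (15) and Lemma 5(ii) give

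$$F(x^+)\le\Phi\big((x,\alpha)+d\big)\le\Phi(x,\alpha)+3\sigma\le F(\bar x)+\sqrt\delta.\qquad\square$$

**Theorem 2** (complexity). *Suppose that Assumption 1 holds and that $D,G,L$ are finite. Let $F(\bar x)+\sqrt\delta\le F(x^0)+1$, as is the case for $\bar x=x^0$, and let $\bar r$ be any admissible radius. Then Algorithm 1 uses only radii $r\ge\bar r/2$, and it returns an $(\varepsilon,\delta)$-stationary point after at most*

$$\frac{100D}{\varepsilon\bar r}\tag{20}$$

*iterations. If $\omega(r)\le\Lambda r^\nu$ on $(0,1]$ with $\Lambda>0$ and $\nu\in(0,1]$, the number of iterations is at most*

$$CD\left[\frac{\big(L^2(1+\ln q)\big)^{1/3}}{\varepsilon^{4/3}\delta^{1/3}}+\frac{\Lambda^{1/(1+\nu)}}{\varepsilon^{(2+\nu)/(1+\nu)}}+\frac1{\varepsilon^{3/2}}+\frac{G^2}\varepsilon+\frac{q(1+\ln q)}\delta\right],\tag{21}$$

*where $C$ is an absolute constant.*

*Proof.* Consider a pass with radius $r$. By Lemma 2, it starts with $\Phi\le F(x^0)+1$, and $\Phi\ge F$ at all times. Every iteration of the pass except the last decreases $\Phi$ by at least $\sigma$. Hence all its iterates lie in $\Omega$, and it has at most $D/\sigma+1\le25D/(\varepsilon r)$ iterations.

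By Lemmas 5 and 6, a pass with $r\le\bar r$ cannot reach Step 6, so it returns a point. All radii used are therefore at least $\bar r/2$. Since they are halved, their reciprocals sum to at most $4/\bar r$. This proves (20).

To obtain (21), insert the admissible radius

$$\bar r=\min\Big\{r_0,\ G^{-2},\ \Big(\frac\varepsilon{24\Lambda}\Big)^{1/(1+\nu)},\ \Big(\frac{\varepsilon t}{288L^2}\Big)^{1/3}\Big\}.\qquad\square$$

For Lipschitz Hessians ($\nu=1$) and fixed $q$, the bound (21) has the following orders.

| $\delta$ | $\sqrt\varepsilon$ | $\varepsilon$ | $\varepsilon^2$ |
|---|---|---|---|
| Iterations | $O(\varepsilon^{-3/2})$ | $O(\varepsilon^{-5/3})$ | $O(\varepsilon^{-2})$ |

We now let the tolerances tend to zero.

**Algorithm 2.** For $i=1,2,\dots$, apply Algorithm 1 with $\bar x=x^{i-1}$ and $\varepsilon=\delta=\varepsilon_i:=4^{-i}$. Denote its output by $(x^i,\lambda^i)$.

Let $N(\varepsilon)$ be the total number of iterations up to the end of the first stage $i$ with $\varepsilon_i\le\varepsilon$. The output of that stage is $(\varepsilon,\varepsilon)$-stationary. Write $I(x)=\{j\mid f_j(x)=F(x)\}$.

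**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 is well defined and has the following properties.*

*(i) The sequence $\{x^i\}$ is bounded, and each of its accumulation points $x^*$ satisfies $0\in\partial F(x^*)$.*

*(ii) $N(\varepsilon)=o(\varepsilon^{-2})$ as $\varepsilon\to0$. If the Hessians are locally Hölder continuous with exponent $\nu\in(0,1]$, then*

$$N(\varepsilon)=O\big(\varepsilon^{-\max\{5/3,\ (2+\nu)/(1+\nu)\}}\big).$$

*(iii) There are numbers $w_i\to0$ such that, at every execution of Step 3 in stage $i$, $F(x)-f_j(x)\le w_i$ for all $j\in A$.*

*(iv) Let $(x^*,\lambda^*)$ be an accumulation point of $\{(x^i,\lambda^i)\}$. If $\{a_j(x)\mid j\in I(x^*)\}$ has constant rank for $x$ near $x^*$, then*

$$p^T\Big(\sum_j\lambda_j^*\nabla^2f_j(x^*)\Big)p\ge0\quad\text{whenever }\nabla f_j(x^*)^Tp=0\text{ for all }j\in I(x^*).$$

The rank condition in (iv) is the weak constant rank condition of [18]. It is not needed in (i)–(iii).

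*Proof.* (i) By induction, $F(x^{i-1})+\sqrt{\varepsilon_i}\le F(x^0)+\sum_{k\le i}2^{-k}<F(x^0)+1$. So Theorem 2 applies to every stage with the same constants, and $x^i$ lies in the compact set $\Omega$. Take a subsequence along which $x^i\to x^*$ and $\lambda^i$ converges. Passing to the limit in (2) shows that $x^*$ is stationary.

(ii) Fix $K>0$, and take $\varepsilon=\delta=\varepsilon_i$. Since $\omega(r)\to0$, the radius $K\varepsilon_i$ is at most $r_0$ and satisfies (14) for all large $i$. By (20), stage $i$ then has at most $100D/(K\varepsilon_i^2)$ iterations. As $K$ is arbitrary, the cost of stage $i$ is $o(\varepsilon_i^{-2})$, and summing over the stages gives $N(\varepsilon)=o(\varepsilon^{-2})$.

In the Hölder case, compactness gives $\omega(r)\le\Lambda r^\nu$ for some $\Lambda$. Summing (21) over the stages gives the second claim.

(iii) By the preceding argument and Theorem 2, the radii used in stage $i$ satisfy

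$$r\le\sqrt{\varepsilon_i},\qquad r/\varepsilon_i\to\infty\quad\text{uniformly as }i\to\infty.\tag{22}$$

For $j\in A$, (10) and (13) give

$$F(x)-f_j(x)\le\frac\mu\theta+t\ln\frac3\theta=64q\sqrt r+t\ln\frac{72q}{\varepsilon_i\sqrt r}.$$

The right side tends to zero uniformly, by (22) and $t\le\varepsilon_i$.

(iv) Pass to a subsequence converging to $(x^*,\lambda^*)$. Let $\hat x^i,z^i,A_i,r_i,B_i$ belong to the last iteration of stage $i$. Since $\|\hat x^i-x^i\|\le r_i$, we have $\hat x^i\to x^*$. By (iii), $A_i\subseteq I(x^*)$ for large $i$. The quantities $\sigma/t$, $q\theta$ and $\varepsilon_i\sqrt{r_i}$ tend to zero, so (18) gives $z^i\to\lambda^*$.

Let $p$ be as in the statement. Let $d^i=(p^i,\beta_i)$ be the projection of $(p,0)$ onto the orthogonal complement of $\{a_j(\hat x^i)\mid j\in I(x^*)\}$. Constant rank implies $d^i\to(p,0)$. Step 5 is reached only when $B_i$ is positive definite, so

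$$0\le(d^i)^TB_id^i=(p^i)^T\Big(\sum_jz_j^i\nabla^2f_j(\hat x^i)\Big)p^i+\frac{\varepsilon_i}{3r_i}\|p^i\|^2+\frac{\varepsilon_i}3\beta_i^2.$$

Letting $i\to\infty$ and using (22) proves (iv). □

## 4. The Number of Evaluations

When the Hessians are Lipschitz continuous, many consecutive iterations can use the same quadratic models of the components.

**Theorem 4.** *Suppose that Assumption 1 holds, $D,G,L$ are finite, and $\omega(r)\le\Lambda r$. Let $G,L,\Lambda$ be known, and let $\varepsilon\in(0,1]$. Then an $(\varepsilon,\varepsilon)$-stationary point can be found by evaluating all components, with their gradients and Hessians, at*

$$O\big(D(\varepsilon^{-1}+\Lambda^{1/2}\varepsilon^{-3/2})\big)$$

*points. Up to an absolute factor, the number of iterations is bounded by (21) with $\nu=1$, $\delta=\varepsilon$, and $G+L$ in place of $G$.*

*Proof.* Use the tolerances $\eta=\varepsilon/2$ in place of both $\varepsilon$ and $\delta$ in (4) and (5), and set

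$$R=\min\Big\{\frac12,\sqrt{\frac\eta{64\Lambda}}\Big\},\qquad E=\frac{\eta R}{48},\qquad r=\min\Big\{R,\ r_0,\ (G+L)^{-2},\ \Big(\frac{\eta t}{288L^2}\Big)^{1/3}\Big\}.$$

Start as in Step 1 with $\bar x=x^0$, and proceed in cycles.

1. At the start of a cycle, call the current point $c$, and form the quadratic Taylor polynomials $m_j$ of the $f_j$ at $c$.
2. Run Steps 2–5 with $m_j$ in place of $f_j$, omitting the tests. If Step 5 is reached, return $(x+p,\lambda)$.
3. As soon as $\|x-c\|\ge R$, replace $\alpha$ by $\alpha+E$ and begin a new cycle.

Suppose that $c\in\Omega$. The cycle stays in the ball of radius $2R\le1$ about $c$. On this ball,

$$|f_j-m_j|\le\tfrac43\Lambda R^3\le E,\qquad\|\nabla f_j-\nabla m_j\|\le2\Lambda R^2\le\eta.\tag{23}$$

The estimates on decrease and on (2) in Lemmas 4–6 use $G,L,\omega(r)$ only on the ball of radius $r$ about the current point. They therefore apply to the models with the constants $G+L$, $L$ and $0$. So each iteration except the final one decreases the smoothing function of the models by at least $\sigma$. The final one gives an $(\eta,\eta)$-stationary point of the models. By (23) and $2E\le\eta$, this point is $(\varepsilon,\varepsilon)$-stationary for (1).

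A completed cycle has $k\ge R/r$ iterations, so $k\sigma\ge2E$. At its end, $f_j(x)-E\le m_j(x)$ for all $j$. Since $\psi$ is nondecreasing, changing the models and shifting $\alpha$ raises the smoothing function by at most $E$. The net decrease over the cycle is thus at least $k\sigma/2\ge E$. By Lemma 2, the next centre also lies in $\Omega$.

The smoothing function starts below $F(x^0)+1$. By Lemma 2 and (23), it stays above $\inf F-E$. Its total decrease is therefore at most $2D$. Hence there are at most $2D/E+1$ cycles and $4D/\sigma+1$ iterations, which gives both bounds. □

The matching lower bound follows by rescaling Theorem 1.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $\nu,\varepsilon\in(0,1]$ and $q\ge1$, and take any deterministic method based on values and derivatives. Then there is a problem (1), in some dimension, with $D,G,L\le C_0$ and $\omega(r)\le C_0r^\nu$, for which none of the first $\lfloor\varepsilon^{-(2+\nu)/(1+\nu)}\rfloor$ points of the method is $(\varepsilon,\delta)$-stationary for any $\delta$.*

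*Proof.* Put $\rho=\varepsilon^{1/(1+\nu)}$ and $T=\lfloor\rho^{-(2+\nu)}\rfloor$. Take $x^0=0$, and let all components equal $f(x)=\rho^{2+\nu}\varphi(x/\rho)$, where $\varphi$ is given by Theorem 1 for the correspondingly rescaled method. Then $\|\nabla f\|>\rho^{1+\nu}=\varepsilon$ at the first $T$ points. Moreover, $D\le13$, $\|\nabla f\|\le23\rho^{\nu/2}\le23$, $\|\nabla^2f\|\le\ell_1$, and

$$\omega(r)\le\rho^\nu\min\{2\ell_1,\ \ell_2r/\rho\}\le\max\{2\ell_1,\ell_2\}\,r^\nu.\qquad\square$$

Fix $q$. On this class of problems, (21) is $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ whenever $\delta\ge\varepsilon^{(2-\nu)/(1+\nu)}$. In that range, Algorithm 1 has optimal order among deterministic methods. The range includes $\delta=\varepsilon$ when $\nu\le1/2$, and $\delta=\sqrt\varepsilon$ when $\nu=1$. For $\nu=1$, the evaluation count in Theorem 4 also has optimal order.

## 5. Conclusion

With a modified weight function and regularized Newton steps, active set smoothing keeps the stationarity conclusion of [1] and acquires a global complexity bound. For Lipschitz Hessians and fixed $q$, an $(\varepsilon,\varepsilon)$-stationary point costs $O(\varepsilon^{-5/3})$ Cholesky factorizations, compared with $O(\varepsilon^{-7/4})$ trust-region subproblems in [12].

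Two questions remain open. We do not know whether $O(\varepsilon^{-3/2})$ factorizations suffice in this case. We also do not know whether the term $q(1+\ln q)/\delta$ in (21) can be removed; for $\delta=\varepsilon$, it dominates when $q$ is much larger than $\varepsilon^{-2/3}$. The constants were chosen to keep the proofs short, and the method has not been tested numerically.
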